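# MuonF: A Single Momentum Buffer Can Be an Exact Matrix Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamS suggests that momentum can stand in for Adam's second-moment buffer. We prove that one momentum buffer can do more: it can apply a two-sided matrix preconditioner that is never stored. Our optimizer, MuonF, takes Muon's orthogonalized steps but replaces exponential decay by a friction computed from the current gradient. It has no momentum coefficient.

For i.i.d. gradients with a finite mean, its average step converges almost surely to the solution $R$ of $AR+RB=\mathbb EG$, where $A$ and $B$ are damped expectations of $(GG^\top)^{1/2}$ and $(G^\top G)^{1/2}$. Orthogonalization therefore introduces no bias, however skewed the noise.

For nonconvex training, we assume a matrix $(L_0,L_1)$ condition on the gradient and on these two expectations. With batch size one and uniformly integrable noise, MuonF then drives the average gradient norm to zero. If a second-to-first moment ratio is also bounded, the rate in nuclear norm is $O(T^{-1/2}+\sqrt\sigma\,T^{-1/4})$, without knowledge of the noise level $\sigma$. Muon and AdamS with fixed coefficients can fail under the same assumptions.

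## 1 Introduction

Adaptive optimizers spend memory on their preconditioners. Adam stores a second moment for every weight (Kingma and Ba, 2015), and Shampoo stores two square matrices for every layer (Gupta et al., 2018). Zhang, Wang and Chen (2025) proposed AdamS, which builds its normalizer from the momentum and the current gradient alone. It performs comparably to AdamW in their language-model experiments.

Their analysis leaves the mechanism open. The comparison with Adam's denominator assumes small noise. The convergence theorem sends both averaging coefficients to one, whereas the experiments keep them fixed. This raises a more general question: *which preconditioners can a single buffer apply exactly, with fixed coefficients and arbitrary noise?*

We show that the answer includes two-sided matrix preconditioners. Our contributions are as follows.

- **Exact preconditioning.** For i.i.d. integrable gradients, the average step of MuonF is a two-sided preconditioner applied to the true mean gradient (Theorem 2.2). Every step has spectral norm at most the learning rate, and the default method is scale-invariant.
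- **A characterization.** For square invertible gradients, only one equivariant left-plus-right friction can be exact for every law while reducing to Muon without noise (Proposition 2.3). MuonF doubles and damps this friction.
- **Convergence without a momentum schedule.** Under matrix $(L_0,L_1)$ smoothness, MuonF converges for all uniformly integrable noise (Theorem 3.3). Under a moment-ratio condition, it has a noise-adaptive $T^{-1/4}$ rate (Theorem 3.2).

To our knowledge, this is the first single-buffer method with orthogonalized, scale-invariant steps that provably converges under skewed noise when only its learning rate may depend on the horizon.

### 1.1 Related Works

**Single-buffer and unbiased adaptive methods.** Reddi et al. (2018) showed that fixed exponential averaging can reverse the direction of progress. ADOPT (Taniguchi et al., 2024) repairs this by decorrelating the gradient from its normalizer. It uses two buffers, a positive stabilizer and a uniform bound on the gradient's second moment. StoSignSGD (Yu et al., 2026a) obtains unbiased signs from a stored running maximum. ZEMA (Dadsetan et al., 2026) keeps one state by using within-batch statistics. These methods are coordinatewise.

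**Matrix optimizers.** Muon (Jordan et al., 2024) has one buffer. Its guarantees under general noise use momentum tending to one or growing batches (Kovalev, 2025; Shen et al., 2025; Yu et al., 2026b). ASGO, Pion and Leon obtain adaptive guarantees by storing a matrix accumulator (An et al., 2025; Jiang et al., 2026; Kovalev, 2026).

**Ideas used here.** The closest mechanism is TANGO (Ollivier, 2017), whose velocity buffer implicitly inverts the Fisher matrix. Its steps are neither bounded nor scale-invariant. Recovering an average from a stable buffer also underlies herding (Welling, 2009) and error feedback (Karimireddy et al., 2019). In dimension one, our buffer is a switching random walk (Kemperman, 1974; Vysotsky, 2024), for which the identity is the usual balance of drifts.

Our proof uses the matrix arithmetic–geometric mean inequality (Bhatia and Davis, 1993). Its potential draws on Moreau-envelope analyses (Davis and Drusvyatskiy, 2019) and on the Hamiltonian view of Lion (Chen et al., 2024).

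## 2 Motivation and Design Choices of MuonF

We minimize a differentiable, lower-bounded function $f$ on $\mathbb R^{m\times n}$. Let $r=\min(m,n)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a singular value decomposition $G=\sum_i s_iu_iv_i^\top$ with $s_i>0$, put

$$\operatorname{msign}G=\sum_i u_iv_i^\top,\qquad |G|_L=(GG^\top)^{1/2},\qquad |G|_R=(G^\top G)^{1/2}.$$

A query at $X$ returns a fresh integrable gradient $G$ whose law depends only on $X$. Its mean is $\mu=\nabla f(X)$ and its noise is $\xi=G-\mu$. Networks are covered by placing their layers in a block-diagonal matrix, a structure that the algorithm preserves.

### 2.1 Motivation and matrix $(L_0,L_1)$ smoothness

The following version of the example of Reddi et al. shows the difficulty. Let $f(x)=\sqrt{1+x^2}$ and $G=f'(x)-2+2b/p$, where $b$ is Bernoulli with mean $p$. Fix the averaging coefficients in $(0,1)$ and any learning rate.

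After $O(\log(1/p))$ steps without a spike, the momentum lies in $[-3,-1/2]$. Muon and AdamS then move right by an amount bounded below independently of $p$. The fraction of such steps tends to one as $p\to0$, and all steps are bounded. For small $p$, both methods therefore send $x$ to $+\infty$.

A bounded-step method must retain a rare large gradient long enough to act on it. MuonF does so by draining the buffer at a rate set by the incoming gradients. The relevant scales are

$$A_0=\mathbb E|G|_L,\qquad B_0=\mathbb E|G|_R,\qquad a_0=\mathbb E\|G\|_*=\operatorname{tr}A_0=\operatorname{tr}B_0 .$$

They satisfy

$$H(X):=\begin{pmatrix}A_0&\mu\\ \mu^\top&B_0\end{pmatrix}=\mathbb E\sum_i s_i\begin{pmatrix}u_i\\v_i\end{pmatrix}\begin{pmatrix}u_i\\v_i\end{pmatrix}^{\!\top}\succeq0. \tag{1}$$

**Assumption 2.1 (Matrix $(L_0,L_1)$ smoothness).** There are $L_0>0$ and $L_1\ge0$ such that, whenever $L_1\|X'-X\|\le1$,

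$$\pm\big(H(X')-H(X)\big)\preceq\|X'-X\|\,\big(L_0I+L_1\operatorname{diag}(A_0(X),B_0(X))\big).$$

This is a matrix analogue of the conditions of Zhang et al. (2020) and Crawshaw et al. (2022). It allows large curvature in directions where gradients are large. Unlike those conditions, it also restricts how quickly the noise law changes.

It holds with $L_0=2\sqrt2\,\ell$ and $L_1=0$ if $\mathbb E\|G(X')-G(X)\|_F\le\ell\|X'-X\|$ under some coupling. Indeed, $H$ is twice the expected positive part of $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, and taking the positive part is nonexpansive in Frobenius norm. This covers finite sums of smooth losses and smooth objectives with additive noise, including the example above.

### 2.2 The Design of MuonF

**Algorithm 1: MuonF (Muon with friction).**

**Input:** $X_0$, learning rate $\eta$, relative damping $\lambda\in(0,1]$ (default $1$), and absolute damping $\varepsilon\ge0$ (default $0$).

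Set $M_0=0$. For $t=0,\dots,T-1$:

1. Draw $G_t$ at $X_t$, and set $U_t=\operatorname{msign}M_t$.
2. Set $c_t=\lambda\|G_t\|_*/r+\varepsilon$, $\;P_t=|G_t|_L+c_tI$ and $Q_t=|G_t|_R+c_tI$.
3. Update the buffer:
$$M_{t+1}=M_t+G_t-P_tU_t-U_tQ_t. \tag{2}$$
4. Update the weights: $X_{t+1}=X_t-\eta U_t$.

As in AdamS, only the old momentum and the current gradient enter the update. The friction is linear in $U_t$, and $U_t$ does not depend on $G_t$. These two facts make the averaging exact.

### 2.3 The Properties of MuonF

**Exactness.** We state the result for a general friction.

**Theorem 2.2.** Let $(G_t,P_t,Q_t)$ be i.i.d. and integrable, with $P_t,Q_t\succeq0$ and, almost surely,

$$u^\top G_tv\le u^\top P_tu+v^\top Q_tv\quad\text{for all unit vectors }u,v. \tag{3}$$

Suppose that $\mathbb EP_0$ or $\mathbb EQ_0$ is positive definite. Under recursion (2), $\frac1T\sum_{t<T}U_t$ converges almost surely to the unique solution $R$ of

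$$(\mathbb EP_0)R+R(\mathbb EQ_0)=\mathbb EG_0. \tag{4}$$

Algorithm 1 satisfies (3), by (1) applied to a point mass. Put

$$\bar c=\lambda a_0/r+\varepsilon,\qquad \bar A=A_0+\bar cI,\qquad \bar B=B_0+\bar cI,\qquad \mathcal S_X(W)=\bar AW+W\bar B.$$

When the gradient law is frozen at $X$ and $\bar c>0$, the average step is therefore $\mathcal S_X^{-1}\nabla f(X)$. This vanishes exactly when $\nabla f(X)$ does. In the eigenbases of $\bar A$ and $\bar B$, it divides each gradient entry by the sum of a left scale and a right scale. Shampoo instead divides by the geometric mean of two root-mean-square scales.

Other choices are possible. For square-integrable gradients and $\gamma>0$, the pair $P=GG^\top/\gamma$, $Q=\gamma I/4$ satisfies (3). It yields the step $\gamma(\mathbb EGG^\top+\gamma^2I/4)^{-1}\mathbb EG$.

**Why the friction is two-sided.** An average of orthogonalized steps has norm at most one. Together with agreement with Muon, this determines the friction.

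**Proposition 2.3.** Let $m=n$. Let $P(G),Q(G)$ be symmetric, with $P(O_1GO_2)=O_1P(G)O_1^\top$ and $Q(O_1GO_2)=O_2^\top Q(G)O_2$ for all orthogonal $O_1,O_2$. Suppose that:

1. for a point mass at an invertible $G$, the matrix $\operatorname{msign}G$ solves (4);
2. for every finitely supported law, (4) has a solution of norm at most one.

Then $P(G)W+WQ(G)=\frac12(|G|_LW+W|G|_R)$ for every invertible $G$ and every $W$.

Both results are proved in Appendix A.

**Memory and computation.** With $V=\operatorname{msign}G$, we have $|G|_L=GV^\top$, $|G|_R=V^\top G$ and $\|G\|_*=\langle G,V\rangle$. One step takes two polar factors and a constant number of matrix products. The persistent state has $mn$ entries, compared with $mn+m^2+n^2$ for Shampoo with momentum.

## 3 Convergence of MuonF

During training, the preconditioner moves with the weights. Write

$$a=a_0+r\varepsilon,\qquad \Delta=f(X_0)-\inf f,\qquad \chi=2+\ln(1+r/\lambda).$$

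**Assumption 3.1 (Noise level and moment ratio).** There are $\sigma\ge0$ and $K\ge1$ such that, at every $X$,

$$\mathbb E\|\xi\|_*+r\varepsilon\le\sigma,\qquad \mathbb E\big[\operatorname{tr}(G^\top\bar A^{-1}G)+\operatorname{tr}(G\bar B^{-1}G^\top)\big]\le Ka.$$

The second expectation is read as zero if $G=0$ almost surely.

Appendix C verifies the following values of $K$. None requires symmetric noise.

| Setting | Valid $K$ |
|---|---|
| No noise | $2$ |
| One uniformly sampled term of an $N$-term sum | $2N$ |
| I.i.d. noise entries with kurtosis at most $k$ | $2+8(k+2)/\lambda$ |
| Additive noise with finite variance | $2+8r\,\mathbb E\Vert\xi\Vert_F^2/\big(\lambda(\mathbb E\Vert\xi\Vert_*)^2\big)$ |
| $\mathbb E\Vert\xi\Vert_F^2\le\sigma_F^2$ and $\varepsilon>0$ | $2+2\sigma_F^2/(r\varepsilon^2)$ |

**Theorem 3.2.** There is an absolute constant $C$ with the following property. Let Assumptions 2.1 and 3.1 hold, and suppose $C\chi KL_1\eta\le1$. Put

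$$L=\frac{rL_0}{\lambda}+L_1\sigma,\qquad \mathcal E=\frac{\Delta}{\eta T}+\chi KL\eta.$$

Then Algorithm 1 satisfies

$$\frac1T\sum_{t<T}\mathbb E\big\langle\nabla f(X_t),(\mathcal S_{X_t}+128\eta L_0)^{-1}\nabla f(X_t)\big\rangle\le C\mathcal E \tag{5}$$

and

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|_*\le C\big(\mathcal E+\sqrt{\sigma\mathcal E}\big). \tag{6}$$

Inequality (5) has the form of a guarantee for explicitly preconditioned SGD. For large $T$, the choice $\eta=T^{-1/2}$ in (6) gives the rate $O(T^{-1/2}+\sqrt\sigma\,T^{-1/4})$. With a tuned learning rate, accuracy $\delta$ takes

$$T=O\!\left(\chi K\Delta\left[\frac{L\sigma^2}{\delta^4}+\frac{L}{\delta^2}+\frac{L_1}{\delta}\right]\right)$$

gradient samples.

If only a variance bound is available, take $\lambda=1$ and $\varepsilon=\sigma_F/\sqrt r$. Then $K=4$ and $\sigma=2\sqrt r\sigma_F$ are valid. The leading term becomes $\chi\Delta Lr\sigma_F^2/\delta^4$. Up to $\chi$, this has the form of the bound for Muon with tuned momentum (Shen et al., 2025), with $L$ in place of the spectral smoothness constant.

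Convergence itself requires no second moment.

**Theorem 3.3.** Let Assumption 2.1 hold and let $\varepsilon=0$. Suppose that

$$u(b):=\sup_X\mathbb E\big[\|\xi\|_*\mathbf 1\{\|\xi\|_*>b\}\big]\longrightarrow0\quad\text{as }b\to\infty.$$

If $\eta\to0$ and $\eta T\to\infty$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|_*\to0$.

**Proof idea.** Adding $-\eta\langle R,M\rangle$ to $f$, with $R=\mathcal S_X^{-1}\mu$, turns the drift $-\eta\langle\mu,U\rangle$ into $-\eta\langle\mu,R\rangle$. This correction becomes too sensitive to changes in $R$ when the buffer is large. We use a potential that has the same linear term at $M=0$ but grows like $\|M\|_*$. The main step, Lemma B.4, shows that its dissipation controls its sensitivity to $X$, even though the matrices involved need not commute. Full proofs are in Appendix B.

## 4 Discussion and Conclusion

The proposal behind AdamS has an exact form that extends to matrix preconditioning. When the buffer loses mass through gradient-dependent friction, its stability forces the average step to solve a Sylvester equation. Under our assumptions, this remains effective while the weights and the preconditioner move.

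## Limitations

We report no experiments. The analysis uses exact polar factors, a constant learning rate within each run, and no weight decay. The convergence theorems need $\lambda>0$, although Theorem 2.2 also covers undamped friction.

Assumption 2.1 is stronger than smoothness of $f$ alone, and $L$ can exceed the best spectral smoothness constant. With $\varepsilon=0$, the $T^{-1/4}$ rate needs a finite $K$, which can be large for sparse gradients. We do not improve the exponent of tuned Muon, and we claim no matching lower bound for our class.

## References

- An, K., et al. (2025). ASGO: Adaptive structured gradient optimization. arXiv:2503.20762.
- Bhatia, R., and Davis, C. (1993). More matrix forms of the arithmetic-geometric mean inequality. *SIAM J. Matrix Anal. Appl.* 14.
- Chen, L., Liu, B., Liang, K., and Liu, Q. (2024). Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*.
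- Crawshaw, M., et al. (2022). Robustness to unbounded smoothness of generalized SignSGD. arXiv:2208.11195.
- Dadsetan, A., Rosati, D., and Rudzicz, F. (2026). ZEMA: Confidence-calibrated signed descent with only one state. arXiv:2611.04987.
- Davis, D., and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- Gupta, V., Koren, T., and Singer, Y. (2018). Shampoo: Preconditioned stochastic tensor optimization. *ICML*.
- Jiang, R., Mhammedi, Z., Mohri, M., and Mokhtari, A. (2026). Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.
- Jordan, K., et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- Karimireddy, S. P., et al. (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Kemperman, J. H. B. (1974). The oscillating random walk. *Stochastic Process. Appl.* 2.
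- Kingma, D., and Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
- Kovalev, D. (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Kovalev, D. (2026). Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505.
- Ollivier, Y. (2017). True asymptotic natural gradient optimization. arXiv:1712.08449.
- Reddi, S., Kale, S., and Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.
- Shen, W., et al. (2025). On the convergence analysis of Muon. arXiv:2505.23737.
- Taniguchi, S., et al. (2024). ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. arXiv:2411.02853.
- Vysotsky, V. (2024). Stationary switching random walks. arXiv:2403.04620.
- Welling, M. (2009). Herding dynamical weights to learn. *ICML*.
- Yu, D., Pan, R., Liu, Y., Zou, D., and Zhang, T. (2026a). StoSignSGD: Unbiased structural stochasticity fixes SignSGD for training large language models. arXiv:2604.15416.
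- Yu, D., Tao, H., Wan, Y., Luo, L., and Zhang, L. (2026b). Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425.
- Zhang, H., Wang, B., and Chen, L. (2025). AdamS: Momentum itself can be a normalizer for LLM pretraining and post-training. arXiv:2505.16363.
- Zhang, J., He, T., Sra, S., and Jadbabaie, A. (2020). Why gradient clipping accelerates training. *ICLR*.

## Appendix A: Proofs of the Properties of MuonF

**Proof of Theorem 2.2.** Put $F_t=M_{t+1}-M_t$ and $z_t=\|G_t\|_F+\|P_t\|_F+\|Q_t\|_F$, so that $\|F_t\|_F\le z_t$. If $M_t=\sum_i s_iu_iv_i^\top$, then (3) gives

$$\langle M_t,F_t\rangle=\sum_i s_i\big(u_i^\top G_tv_i-u_i^\top P_tu_i-v_i^\top Q_tv_i\big)\le0.$$

Hence $\|M_T\|_F^2\le\sum_{t<T}z_t^2\le(\max_{t<T}z_t)\sum_{t<T}z_t$. The $z_t$ are i.i.d. and integrable, so this is $o(T^2)$ almost surely.

Let $\mathbb E_t$ denote expectation given the past. The centered versions of $F_t\mathbf 1\{z_t\le b\}$ are bounded martingale differences, so their averages tend to zero almost surely. By the strong law, the averages of the centered remainders have limsup at most $2\mathbb E[z_0\mathbf 1\{z_0>b\}]$ in norm. Letting $b\to\infty$ gives $\frac1T\sum_{t<T}(F_t-\mathbb E_tF_t)\to0$.

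Write $\bar U_T=\frac1T\sum_{t<T}U_t$. Since $\sum_{t<T}F_t=M_T=o(T)$,

$$\mathbb EG_0-(\mathbb EP_0)\bar U_T-\bar U_T(\mathbb EQ_0)=\frac1T\sum_{t<T}\mathbb E_tF_t\longrightarrow0.$$

The operator in (4) is positive definite, so $\bar U_T\to R$. ∎

**Proof of Proposition 2.3.** For an orthogonal $O$, equivariance makes $P(O)$ and $Q(O)$ scalar matrices. By the first hypothesis, their sum is $I$.

Fix an invertible $G$ and write $P=P(G)$, $Q=Q(G)$, $V=\operatorname{msign}G$. Give mass $p$ to $G$ and mass $1-p$ to $O$. For small $p$, the unique solution of (4) is

$$R=O+p(G-PO-OQ)+o(p).$$

Given unit vectors $u,v$, choose $O$ with $Ov=u$. Then $u^\top Rv\le1$ implies $u^\top Gv\le u^\top Pu+v^\top Qv$.

By the first hypothesis, equality holds whenever $u=Vv$. Differentiating in $u$ along the sphere shows that $Gv-2Pu=(|G|_L-2P)u$ is parallel to $u$. This holds for every $u$, so $P=\frac12|G|_L+sI$ for some scalar $s$. The identity $PV+VQ=G$ then gives $Q=\frac12|G|_R-sI$. ∎

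## Appendix B: Proofs of Theorems 3.2 and 3.3

Assume $\eta L_1\le1/32$. For the analysis only, we add a shift $\zeta=64\eta L_0$. At each $X$, define

$$c=\bar c+\zeta,\qquad A=A_0+cI,\qquad B=B_0+cI,\qquad \mathcal A(W)=AW+WB,$$

$$\alpha=a_0+rc,\qquad \Theta=\frac{2L_0}{c}+L_1,\qquad \theta=\eta\Theta\le\frac1{16},\qquad \tau=\frac1{56\chi\theta}.$$

Write $\|W\|_{\mathcal A}^2=\langle W,\mathcal AW\rangle=\|A^{1/2}W\|_F^2+\|WB^{1/2}\|_F^2$, with dual norm $\|\cdot\|_{\mathcal A^{-1}}$. Let $R=\mathcal A^{-1}\mu$ and $\rho=\|R\|_{\mathcal A}$. Then $\rho^2$ is the quantity averaged in (5).

Since $\alpha\le2rc/\lambda$ and $a\le\alpha\le2a+r\zeta$, we have

$$\theta\alpha\le\eta\,(6rL_0/\lambda+2L_1a). \tag{7}$$

For a matrix $O$ of compatible shape, with norm at most one and rank at most $r$,

$$\|A^{1/2}O\|_F^2\le\alpha,\qquad \|OB^{1/2}\|_F^2\le\alpha. \tag{8}$$

Our potential is $\mathcal V(X,M)=f(X)-\inf f+\eta\Phi(X,M)$, where

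$$\Phi(X,M)=\max_{\|W\|\le1}\big\{\langle W,M\rangle-\Psi(W)\big\},\qquad \Psi(W)=\frac\tau2\|W+R\|_{\mathcal A}^2.$$

Primes denote quantities evaluated at a second point $X'$.

### B.1 Useful Lemmas

Call $J$ *dominated* if $J=A^{1/2}OB^{1/2}$ with $\|O\|\le1$. By (1), $\mu$ is dominated.

**Lemma B.1.** Let $J$ be dominated and $V=\mathcal A^{-1}J$. Then:

(a) $|\langle J,C_1C_2\rangle|\le\|A^{1/2}C_1\|_F\|C_2B^{1/2}\|_F$ for all compatible $C_1,C_2$.

(b) $\|V\|\le\frac12$, $\;\|A^{1/2}VB^{-1/2}\|\le\chi$ and $\|A^{-1/2}VB^{1/2}\|\le\chi$.

(c) $\|J\|_*\le\alpha$ and $\|J\|_{\mathcal A^{-1}}^2\le\alpha/2$.

*Proof.* Part (a) is Hölder's inequality for Schatten norms.

For (b), use $V=\int_0^\infty e^{-tA}Je^{-tB}\,dt$. For unit $u,v$, Cauchy–Schwarz gives

$$|u^\top Vv|\le\int_0^\infty\|A^{1/2}e^{-tA}u\|\,\|B^{1/2}e^{-tB}v\|\,dt\le\frac12,$$

because each squared factor integrates to $1/2$. The spectra of $A$ and $B$ lie in $[c,\kappa c]$, where $\kappa=1+r/\lambda$. Therefore

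$$\|A^{1/2}VB^{-1/2}\|\le\int_0^\infty\|Ae^{-tA}\|\,\|e^{-tB}\|\,dt\le\int_0^\infty\min(\kappa c,1/t)\,e^{-ct}\,dt\le2+\ln\kappa.$$

The remaining bound is symmetric.

For (c), apply (a) and (8) with $C_1=\operatorname{msign}J$ and $C_2=C_1^\top C_1$. Then use $\langle J,V\rangle\le\|J\|_*/2$. ∎

The next lemma expresses smoothness in the local metric.

**Lemma B.2.** Let $h=\Theta\|X'-X\|\in(0,1)$. Then $\pm(\mathcal A'-\mathcal A)\preceq h\mathcal A$, $\;\Theta'\le\Theta/(1-h)$, and $(\mu'-\mu)/h$ is dominated.

*Proof.* Put $s=\|X'-X\|$. Take the trace of the smaller diagonal block in Assumption 2.1. This gives $|a_0'-a_0|\le s(rL_0+L_1a_0)$, and hence $|c'-c|\le s(L_0+L_1c)\le hc$. The bound on $\Theta'$ follows. Also,

$$\pm(A'-A)\preceq s(2L_0I+L_1A)\preceq hA,$$

and the same holds for $B$.

Finally, conjugate the assumption by $\operatorname{diag}(I,-I)$ and average with the original inequality of opposite sign. The result is

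$$\pm\begin{pmatrix}0&\mu'-\mu\\(\mu'-\mu)^\top&0\end{pmatrix}\preceq h\operatorname{diag}(A,B),$$

which is the last claim. ∎

**Lemma B.3.** We have $\mathcal V\ge0$ and $\mathcal V(X_0,0)=\Delta$.

*Proof.* When $M=0$, the point $W=-R$ is feasible and optimal, so $\Phi=0$. In general, $W=0$ gives $\eta\Phi\ge-\rho^2/(112\chi\Theta)$. It therefore suffices to show $f(X)-\inf f\ge3\rho^2/(8\Theta)$.

The gradient is locally Lipschitz, so a symmetric Hessian exists almost everywhere. At such a point $X'$, Lemmas B.1(b) and B.2 give

$$\big\|(\mathcal A')^{-1}\nabla^2f(X')[O]\big\|\le\tfrac12\Theta'\|O\|\quad\text{for all }O.$$

Every eigenvalue of $(\mathcal A')^{-1}\nabla^2f(X')$ is thus at most $\Theta'/2$. By symmetry, $\nabla^2f(X')\preceq\frac12\Theta'\mathcal A'$.

On the ball $\|X'-X\|<1/(3\Theta)$, Lemma B.2 bounds this by $\Theta\mathcal A$. The usual quadratic upper bound therefore holds on that ball, by mollification. Since $\|R\|\le1/2$,

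$$\inf f\le f\Big(X-\frac{R}{2\Theta}\Big)\le f(X)-\frac{\rho^2}{2\Theta}+\frac{\rho^2}{8\Theta}. \qquad ∎$$

The following lemma is the central estimate.

**Lemma B.4.** Let $W$ attain $\Phi(X,M)$, and put

$$U=\operatorname{msign}M,\quad Y=W+R,\quad \omega=\|W\|_{\mathcal A},\quad \Gamma=\frac{\|M\|_*-\langle W,M\rangle}{\tau}\ge0,\quad D=\omega^2+\Gamma.$$

Then:

(a) $-\langle\mu,U\rangle+\langle W,\mu-\mathcal AU\rangle\le-D$.

(b) $\rho^2\le13D$ and $\|Y\|_{\mathcal A}\le5\sqrt D$.

(c) $|\langle Y,J\rangle|\le11\chi D$ for every dominated $J$.

*Proof.* Let $Z=\mathcal AY=\mathcal AW+\mu$. Optimality of $W$ means that

$$\langle M-\tau Z,V-W\rangle\le0\quad\text{whenever }\|V\|\le1. \tag{9}$$

Taking $V=U$ gives $\langle Z,U-W\rangle\ge\Gamma$. The left side of (a) equals $\langle W,\mu\rangle-\langle Z,U\rangle$. It is therefore at most $\langle W,\mu-Z\rangle-\Gamma=-D$.

Let $\Pi_L,\Pi_R$ project onto the left and right singular subspaces of $W$ with singular values above $1/2$. Put $p=\operatorname{tr}(\Pi_LA)$ and $q=\operatorname{tr}(\Pi_RB)$. Since $\Pi_L\preceq4WW^\top$ and $\Pi_R\preceq4W^\top W$,

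$$p+q\le4\omega^2. \tag{10}$$

For $\|V\|\le1/2$, write $V_\perp=(I-\Pi_L)V(I-\Pi_R)$. Both $W+V_\perp$ and $W-V_\perp$ have norm at most one. Thus (9) gives $\tau\langle Z,V_\perp\rangle=\langle M,V_\perp\rangle$. Since $\langle M,W+V_\perp\rangle\le\|M\|_*$, we obtain

$$\langle Z,V_\perp\rangle\le\Gamma. \tag{11}$$

For (b), expand $\rho^2=\langle\mu,R\rangle$ using $R=R_\perp+\Pi_LR+R\Pi_R-\Pi_LR\Pi_R$. By Lemma B.1(a) and (10),

$$\langle\mu,\Pi_LR+R\Pi_R\rangle\le\sqrt p\,\|RB^{1/2}\|_F+\sqrt q\,\|A^{1/2}R\|_F\le2\omega\rho,$$

$$|\langle\mu,\Pi_LR\Pi_R\rangle|\le\tfrac12\sqrt{pq}\le\omega^2.$$

Next, $\|A^{1/2}R_\perp\|_F\le\|A^{1/2}R\|_F+\frac12\sqrt p$, and similarly on the right. Hence $\|R_\perp\|_{\mathcal A}\le\rho+\omega$. By (11),

$$\langle\mu,R_\perp\rangle=\langle Z,R_\perp\rangle-\langle\mathcal AW,R_\perp\rangle\le\Gamma+\omega(\rho+\omega).$$

Adding these bounds gives $\rho^2\le\Gamma+3\omega\rho+2\omega^2$. Since $3\omega\rho\le\frac12\rho^2+\frac92\omega^2$, we get $\rho^2\le13D$. Then $\|Y\|_{\mathcal A}\le\omega+\rho\le5\sqrt D$.

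For (c), let $V=\mathcal A^{-1}J$. We have $V-V_\perp=\Pi_LV(I-\Pi_R)+V\Pi_R$, so Lemma B.1(b) gives

$$\|A^{1/2}(V-V_\perp)\|_F^2\le p/4+\chi^2q.$$

Symmetrically, $\|(V-V_\perp)B^{1/2}\|_F^2\le q/4+\chi^2p$. By (10) and $\chi\ge2$, it follows that $\|V-V_\perp\|_{\mathcal A}\le2.1\chi\omega$. Using (11),

$$\langle Y,J\rangle=\langle Z,V\rangle\le\Gamma+\|Y\|_{\mathcal A}\|V-V_\perp\|_{\mathcal A}\le11\chi D.$$

The same argument applies to $-J$. ∎

**Lemma B.5.** Consider one step $X'=X-\eta U$, $M'=M+F$, where $F=G-PU-UQ$. Conditionally on $(X,M)$,

$$\mathbb E\,\mathcal V(X',M')-\mathcal V(X,M)\le\eta\Big[-\frac{\rho^2}{26}+\eta\Big(\frac{134\,rL_0}{\lambda}+2L_1a\Big)+\mathcal N\Big],$$

where $\mathcal N=\mathbb E\min\{56\chi\theta\|F\|_{\mathcal A^{-1}}^2,\;2\|F\|_*\}$.

*Proof.* Use the notation of Lemma B.4. Let $W'$ attain $\Phi(X',M')$, and put $d=\|W'-W\|_{\mathcal A}$. Strong concavity gives

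$$\Phi(X',M')-\Phi(X,M)\le\langle W',F\rangle-\frac\tau2d^2+\Psi(W')-\Psi'(W'). \tag{12}$$

Set $\widetilde Y=W'+R$. Completing the square and applying Lemma B.2,

$$\begin{aligned}\|W'+R'\|_{\mathcal A'}^2&\ge2\langle\widetilde Y,\mathcal A'W'+\mu'\rangle-\langle\widetilde Y,\mathcal A'\widetilde Y\rangle\\&=\|\widetilde Y\|_{\mathcal A}^2+\langle W'+R,(\mathcal A'-\mathcal A)(W'-R)\rangle+2\langle\widetilde Y,\mu'-\mu\rangle\\&\ge\|\widetilde Y\|_{\mathcal A}^2-\theta\big(\|W'\|_{\mathcal A}^2+\rho^2\big)-2|\langle\widetilde Y,\mu'-\mu\rangle|.\end{aligned}$$

Since $\tau'\ge(1-\theta)\tau$, it follows that

$$\Psi(W')-\Psi'(W')\le\frac{\tau\theta}2\big(\|\widetilde Y\|_{\mathcal A}^2+\|W'\|_{\mathcal A}^2+\rho^2\big)+\tau|\langle\widetilde Y,\mu'-\mu\rangle|.$$

By Lemma B.4(b), the bracket is at most $65D+4d^2$. The matrix $(\mu'-\mu)/\theta$ is dominated, so Lemmas B.4(c) and B.1(c) give

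$$|\langle\widetilde Y,\mu'-\mu\rangle|\le11\chi\theta D+\theta d\sqrt{\alpha/2}\le11\chi\theta D+d^2/8+\theta^2\alpha.$$

Using $\tau\theta=1/(56\chi)$, $\chi\ge2$ and $\theta\le1/16$, we conclude that

$$\Psi(W')-\Psi'(W')\le\frac D2+\frac\tau4d^2+\frac{\theta\alpha}2.$$

Young's inequality and $\|W'-W\|\le2$ also give

$$\langle W'-W,F\rangle-\frac\tau4d^2\le\min\big\{\|F\|_{\mathcal A^{-1}}^2/\tau,\;2\|F\|_*\big\}.$$

Substitute both bounds in (12). Since $\mathbb EF=\mu-\mathcal AU+2\zeta U$,

$$\mathbb E\,\Phi(X',M')-\Phi(X,M)\le\langle W,\mu-\mathcal AU\rangle+2r\zeta+\frac D2+\frac{\theta\alpha}2+\mathcal N.$$

Integrating the gradient along the step, with Lemmas B.2 and B.1(c), gives

$$f(X')-f(X)\le-\eta\langle\mu,U\rangle+\eta\theta\alpha/2.$$

Combine the last two displays with Lemma B.4(a), Lemma B.4(b) and (7). ∎

### B.2 Proof of the full theorems

Let $\operatorname{Av}$ denote expectation averaged over $t<T$, and put $g=\operatorname{Av}\|\mu\|_*$. All terms are integrable, because $\|X_t-X_0\|\le\eta T$ and $a_0$ is continuous. Note that $\operatorname{Av}a\le g+\sigma$.

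Summing Lemma B.5 and using Lemma B.3 yields

$$\operatorname{Av}\rho^2\le26\Big[\frac\Delta{\eta T}+\eta\Big(\frac{134\,rL_0}\lambda+2L_1(g+\sigma)\Big)+\operatorname{Av}\mathcal N\Big]. \tag{13}$$

By (8), $\|\mu\|_*=\langle\mu,\operatorname{msign}\mu\rangle\le\rho\sqrt{2\alpha}$. Cauchy–Schwarz then gives

$$g^2\le(4g+4\sigma+128\eta rL_0)\operatorname{Av}\rho^2. \tag{14}$$

**Proof of Theorem 3.2.** Let $n_L=\operatorname{tr}(G^\top A^{-1}G)$ and $n_R=\operatorname{tr}(GB^{-1}G^\top)$. The shift only decreases these quantities, so $\mathbb E(n_L+n_R)\le Ka$. Write

$$F=G-|G|_LU-U|G|_R-\frac{2\lambda\|G\|_*}{r}U-2\varepsilon U.$$

The operator $\mathcal A$ is at least left multiplication by $A$, and at least right multiplication by $B$. The first three terms therefore have squared $\mathcal A^{-1}$-norms at most $n_L$, $n_L$ and $n_R$.

For the last two terms, use $\|U\|_{\mathcal A^{-1}}^2\le r/(2c)$. By (8), $\|G\|_*^2\le\alpha n_L\le2rc\,n_L/\lambda$. Their squared norms are thus at most $4n_L$ and $2r\varepsilon$. Consequently,

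$$\mathbb E\|F\|_{\mathcal A^{-1}}^2\le30Ka+10r\varepsilon\le40K\alpha,\qquad \mathcal N\le2240\,\chi K\theta\alpha.$$

Put $e=\chi KL_1\eta$, so that $e\sigma\le\mathcal E$ and $e\le1$. By (7) and (13),

$$\operatorname{Av}\rho^2\le C_0(\mathcal E+eg) \tag{15}$$

for an absolute constant $C_0$. Substitution in (14) gives, with another absolute constant,

$$g^2\le C_1\big(eg^2+g\mathcal E+\sigma\mathcal E+\mathcal E^2\big).$$

If $e\le1/(2C_1)$, solving this quadratic inequality proves (6). In particular, $g=O(\mathcal E+\sigma)$, so $eg=O(\mathcal E)$. Now (15) proves (5). ∎

**Proof of Theorem 3.3.** Here $\sigma=\sup_X\mathbb E\|\xi\|_*$ is finite, and $\|F\|_*\le5\|G\|_*$. Fix $h,b>0$.

At points where $a\le h$, we have $\mathcal N\le10h$. At all other points, $c\ge\lambda a/r$ and $\theta\le\eta(2rL_0/(\lambda h)+L_1)$. At these points, split the expectation defining $\mathcal N$ into two events.

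- If $\|\xi\|_*\le b+a$, then $\|G\|_*\le b+2a$. Since $\|F\|_{\mathcal A^{-1}}^2\le25\|G\|_*^2/(2c)$, this event contributes at most $13r(b+2a)/\lambda$ to $\mathbb E\|F\|_{\mathcal A^{-1}}^2$.
- If $\|\xi\|_*>b+a$, then $\|G\|_*\le2\|\xi\|_*$. This event contributes at most $20u(b)$ to $2\mathbb E\|F\|_*$.

At every point, therefore,

$$\mathcal N\le10h+20u(b)+C_h\eta(b+2a),$$

where $C_h$ does not depend on $X$, $\eta$ or $T$.

Put $\gamma=26(10h+20u(b))$. Inequalities (13) and (14) give

$$g^2\le\big(4g+4\sigma+o(1)\big)\big(\gamma+o(1)(1+g)\big).$$

Hence $g$ stays bounded, and each of its limit points satisfies $g^2\le4\gamma(g+\sigma)$. Let $h\to0$ and $b\to\infty$. ∎

## Appendix C: Bounds on the Moment Ratio

**Finite sums.** If $G$ is uniform on $N$ matrices, then $|G|_L\preceq N\bar A$. Hence $|G|_L^{1/2}\bar A^{-1}|G|_L^{1/2}\preceq NI$, which gives $\operatorname{tr}(G^\top\bar A^{-1}G)\le N\|G\|_*$. The same holds on the right, so $K=2N$ is valid. The noiseless case is $N=1$.

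**Finite variance.** Let $v=\mathbb E\|\xi\|_F^2$. Schur complements in (1) give $\mu^\top\bar A^{-1}\mu\preceq B_0$ and $\mu\bar B^{-1}\mu^\top\preceq A_0$. The second expectation in Assumption 3.1 is therefore at most $2a_0+2v/\bar c$. The last two rows of the table follow from

$$\bar c\,a\ge\frac{\lambda a^2}{r}\ge\frac{\lambda(\mathbb E\|\xi\|_*)^2}{4r}\qquad\text{and}\qquad \bar c\,a\ge r\varepsilon^2.$$

**Independent entries.** Normalize the entries of $\xi$ to have variance one. Then $v=mn$ and $\mathbb E\operatorname{tr}[(\xi\xi^\top)^2]\le mn(m+n-2+k)$. Hölder's inequality on the singular values gives

$$(\mathbb E\|\xi\|_*)^2\ge\frac{v^3}{\mathbb E\operatorname{tr}[(\xi\xi^\top)^2]}\ge\frac{rv}{k+2}.$$

Substitution in the finite-variance bound gives $K=2+8(k+2)/\lambda$.
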